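# MASTER FUNDS AND HIDDEN SYMMETRY: FUND SEPARATION AT ALL PRICES FOR LIGHT-TAILED RETURNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Investors who measure deviation differently hold different master funds. We ask for which distributions a few funds serve them all, on a set of prices of positive measure. The market has one period, a riskless instrument, unrestricted shorting, and $n\ge3$ risky payoffs with nonsingular covariance and an exponential moment. Deviation measures are finite, continuous and law-invariant.

Three-fund separation, meaning two risky funds, is shown to hold exactly when the standardized payoffs are conditionally uniform on the leaves of an isoparametric family of spheres' hypersurfaces. This gives a complete list of the distributions, some of which are not explained by any symmetry group. Three risky funds suffice exactly when there is an analogous equidistant partition of codimension at most three. The same answers hold for Ross's risk-averse utility maximizers at arbitrage-free prices. For every $k$, master funds can furnish an exact $k$-factor model on a positive-measure set of prices only under a polar symmetry. These symmetries are classified, and each one occurs. With five risky funds, separation alone no longer implies a symmetry of comparable codimension. The case of four is left open.

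**Keywords:** *deviation measures, master funds, mutual fund separation, factor models, CAPM-like relations, isoparametric hypersurfaces, Laplacian algebras.*

## 1 Introduction

In classical portfolio theory one risky fund serves every investor and explains every expected return. Once standard deviation gives way to general deviation measures, each measure has its own master fund. Rockafellar, Uryasev and Zabarankin [21] characterized these funds by CAPM-like equations. They raised the question of whether the funds, alone or in combination, can support a predictive factor model. They also cautioned that an equation obeyed by one group of investors need not govern the market. Behind both matters is an older question: for which distributions do a few funds serve everybody?

Ross [22] gave a necessary and sufficient condition, in terms of conditional expectations, at one fixed price vector. It does not tell which distributions keep passing the test as prices move, and prices are what an equilibrium has to determine. The known families that separate at all prices include the elliptical laws [5, 19], elliptical laws with added skewness factors [24, 12], and laws invariant under a suitable group [3]. The only converse of this kind known to us concerns one risky fund, where Ross's criterion and Eaton's theorem [10] lead back to the elliptical laws.

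We prove converses beyond that case for payoffs with an exponential moment. Theorem 2 shows that, for $k\le3$, separation by $k$ risky funds on a positive-measure set of prices is equivalent to a generalized symmetry of codimension at most $k$. Theorem 3 turns this into a complete list for $k=2$. Theorem 4 answers the factor question of [21] for any number of factors, when the model is required to be exact on a positive-measure set of prices. Theorem 5 treats pricing by the market portfolio.

The geometric classifications that we use belong to others and are recalled in Section 2. The new work lies in showing that portfolio choice forces this geometry. It is carried out in Section 3 and applied in Section 4. Section 5 shows that neither a restriction on $k$ nor a restriction on the tails can be omitted from Theorem 2.

We now fix the setting. Let $R$ be a vector of $n\ge3$ payoffs with nonsingular covariance $\Sigma$. Let $p\in\mathbb R^n$ be the price vector and $r_0>-1$ the riskless rate. Put
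$$Z=\Sigma^{-1/2}(R-ER),\qquad \mu=\Sigma^{-1/2}\big(ER-(1+r_0)p\big).$$
A holding of $\Sigma^{-1/2}x$ shares has excess gain $\langle x,\mu+Z\rangle$. Changing prices changes $\mu$ and leaves $Z$ alone. Except in Example 5, we assume
$$EZ=0,\qquad \operatorname{covar}Z=I,\qquad Ee^{a|Z|}<\infty\ \text{ for some }a>0.\tag{1.1}$$
No density is required. We always take $\mu\ne0$. A set is *non-null* if it does not have Lebesgue measure zero. A polynomial vanishing on such a set vanishes identically.

A *deviation measure* will mean a finite, continuous functional $\mathcal D$ on $\mathcal L^2$ that depends only on the law of its argument and obeys the axioms of [21]:

(D1) $\mathcal D(X+C)=\mathcal D(X)$ for constants $C$,

(D2) $\mathcal D(\lambda X)=\lambda\mathcal D(X)$ for $\lambda\ge0$,

(D3) $\mathcal D(X+X')\le\mathcal D(X)+\mathcal D(X')$,

(D4) $\mathcal D(X)>0$ unless $X$ is constant.

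A *master fund* for $\mathcal D$ is any positive multiple of a solution to the problem
$$\text{minimize }\ \mathcal D(\langle x,Z\rangle)\ \text{ subject to }\ \langle x,\mu\rangle\ge1.\tag{1.2}$$
This covers the positive, negative and threshold types in [21]. Solutions exist because the objective is continuous and coercive.

**Definition 1** (separation). *A subspace $W\subset\mathbb R^n$ separates at $\mu$ if it contains a master fund for every deviation measure. If some such $W$ has dimension at most $k$, then $k$ funds suffice at $\mu$.*

Only risky funds are counted here, so the traditional name is $(k+1)$-fund separation. The set of $\mu\neq0$ at which $k$ funds suffice is relatively closed. Indeed, when $\mu_i\to\mu$, the subspaces have a convergent subsequence, and solutions of (1.2) at $\mu_i$ stay bounded and cluster at solutions for $\mu$.

## 2 Key Symmetries With Their Funds

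Write $\rho(x)=|x|^2$, and call $\{f,g\}=\langle\nabla f,\nabla g\rangle$ the *bracket* of $f$ and $g$. For a set $\mathcal F$ of real polynomials, let $N_{\mathcal F}(x)$ be the span of their gradients at $x$. The largest dimension $k$ of this space is the *rank* of $\mathcal F$. The points attaining it are *regular*; they form an open set of full measure. Let $\operatorname{cl}\mathcal F$ consist of the polynomials that can be adjoined to $\mathcal F$ without raising the rank. It is an algebra of rank $k$.

A *frame* is a list $f_1,\dots,f_k\in\mathcal F$ with independent gradients at some point. In a small coordinate neighborhood of that point its fibers are connected manifolds, which we call *plaques*. A polynomial belongs to $\operatorname{cl}\mathcal F$ exactly when it is constant on these plaques. It is then locally a smooth function of the frame. The chain rule therefore gives:
$$\text{if the brackets of a frame lie in }\operatorname{cl}\mathcal F,\text{ then }\operatorname{cl}\mathcal F\text{ is closed under brackets.}\tag{2.1}$$

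**Definition 2** (symmetries). *A symmetry is a partition $\mathcal S$ of $\mathbb R^n$ into compact connected smooth submanifolds, called leaves, such that $\{0\}$ is a leaf and the distance to any leaf is constant on every leaf. The vector $Z$ has the symmetry $\mathcal S$ if, conditionally on its leaf, it is uniformly distributed on that leaf.*

The orbits of a compact connected group of rotations are an example, but no group is required. Let $A(\mathcal S)$ be the algebra of polynomials constant on leaves. An algebra of polynomials is *Laplacian* if it contains $\rho$ and is preserved by the Laplace operator $\Delta$. It is then closed under brackets, since $2\{f,g\}=\Delta(fg)-f\Delta g-g\Delta f$. We use the following result of Mendes and Radeschi [14, Theorems A and C], [15, Theorem A].

**(MR)** *The map $\mathcal S\mapsto A(\mathcal S)$ is a bijection from the symmetries onto the Laplacian algebras that are integrally closed in the polynomial ring. The leaves are the common level sets of $A(\mathcal S)$.*

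The *codimension* of $\mathcal S$ is the rank of $A=A(\mathcal S)$. At a regular point $x$, the normal space of the leaf is $N_A(x)$.

Moreover $A=\operatorname{cl}A$. Indeed, Gram determinants of gradients lie in $A$, so the regular set is a union of leaves. A member of $\operatorname{cl}A$ is constant on these connected leaves, and then on all leaves by equidistance and continuity. In particular, a symmetry is determined by its normal spaces on any nonempty open set.

The distribution enters through the moment polynomials
$$m_j(x)=E\langle x,Z\rangle^j,\qquad \mathcal M=\operatorname{span}\{m_2,m_3,\dots\}.$$
Note that $m_2=\rho$.

**Proposition 1** (moment criterion). *The vector $Z$ has the symmetry $\mathcal S$ if and only if every $m_j$ belongs to $A=A(\mathcal S)$. In that case the law of $\langle x,Z\rangle$ depends only on the leaf of $x$. Of (1.1), only the exponential moment is needed.*

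**Proof.** We use leaf averaging, as in [13, 14]. Let $\mathcal H_l$ be the space of homogeneous harmonic polynomials of degree $l$. A Laplacian algebra is the direct sum of the spaces $\rho^i(A\cap\mathcal H_l)$; see [15, Section 2.3]. Define a projection $\Pi$ onto $A$ by $\Pi(\rho^ih)=\rho^i\pi_lh$ for $h\in\mathcal H_l$. Here $\pi_l$ is the orthogonal projection onto $A\cap\mathcal H_l$ in $L^2$ of the unit sphere.

For any polynomial $f$, the difference $f-\Pi f$ is orthogonal to $A$ on every ball about $0$. By the Stone–Weierstrass theorem it is orthogonal there to all continuous functions constant on leaves. For a leaf $L$, these include $(\varepsilon-\operatorname{dist}(\cdot,L))_+$. Normalized as densities, they converge weakly to the uniform law on $L$ as $\varepsilon\to0$. Hence the value of $\Pi f$ on $L$ is the average of $f$ over $L$.

Let $\bar Z$ be drawn uniformly from the leaf of $Z$, so that $Ef(\bar Z)=E(\Pi f)(Z)$. The polynomial $\langle x,z\rangle^j$ is a linear combination of the kernels
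$$\rho(x)^i\rho(z)^i\sum\nolimits_h h(x)h(z),$$
where $h$ runs over an orthonormal basis of $\mathcal H_{j-2i}$. Applying $\Pi$ in $x$ or in $z$ thus gives the same result. Consequently
$$E\langle x,\bar Z\rangle^j=(\Pi m_j)(x).$$
Under an exponential moment, these moments determine the laws of all projections, and hence the joint law. So $\bar Z$ and $Z$ have the same law exactly when $\Pi m_j=m_j$ for all $j$. The assertion about $\langle x,Z\rangle$ follows from the same determinacy. □

The standard normal law therefore has every symmetry. It follows that a law with a density has the symmetry $\mathcal S$ exactly when the density can be taken constant on leaves.

**Theorem 1** (funds from symmetry). *Let $Z$ have a symmetry of codimension $k$, with algebra $A$. At every $\mu$ there is a $k$-dimensional subspace $W$ with the following property. For each $y$ there is $x\in W$ such that $\langle x,Z\rangle$ and $\langle y,Z\rangle$ have the same law and $\langle x,\mu\rangle\ge\langle y,\mu\rangle$. In particular, $k$ funds suffice. At regular $\mu$ one can take $W=N_A(\mu)$, and this space contains all master funds.*

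**Proof.** Let $\mu$ be regular, and let $x$ maximize $\langle\cdot,\mu\rangle$ on the leaf $L$ of $y$. Since $L$ lies on a sphere about $0$, the point $x$ is nearest to $\mu$ in $L$. For $\mu'$ in the leaf of $\mu$,
$$|x-\mu'|\ge\operatorname{dist}(\mu',L)=\operatorname{dist}(\mu,L)=|x-\mu|.$$
Thus $x-\mu$ is normal to the leaf of $\mu$. So is $\mu$, and therefore $x\in N_A(\mu)$. Proposition 1 gives the equality of laws.

A solution $y$ of (1.2) is itself such a maximizer, since otherwise $x/\langle x,\mu\rangle$ would have smaller deviation. For nonregular $\mu$, take regular $\mu_i\to\mu$ and pass to limits of the subspaces and of the maximizers in the compact set $L$. □

**Example 1** (isoparametric families). *Let $F$ be one of the following homogeneous polynomials, of degree $g$. The common level sets of $\rho$ and $F$ form a symmetry of codimension two.*

| $g$ | $n$ | $F$ |
|---|---|---|
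| 1 | any | $x_1$ |
| 2 | $n\ge4$ | $\rho(x')-\rho(x'')$, where $x=(x',x'')$ and both blocks have dimension at least 2 |
| 3 | 5, 8, 14, 26 | Cartan's cubic $\operatorname{tr}x^3$ on the traceless Hermitian $3\times3$ matrices over $\mathbb R,\mathbb C,\mathbb H,\mathbb O$ |
| 4 | even, $n\ge2m+4$ | $\rho^2-2\sum_{i=0}^m\langle C_ix,x\rangle^2$, with $m\ge1$ and symmetric $C_i$ satisfying $C_iC_j+C_jC_i=2\delta_{ij}I$ |
| 4 | 10, 20 | the Cartan–Münzner quartics of $SO(5)$ on $\Lambda^2\mathbb R^5$ and of $U(5)$ on $\Lambda^2\mathbb C^5$ |
| 6 | 8, 14 | the Cartan–Münzner sextics of the isotropy action of $G_2/SO(4)$ and of the adjoint action of $G_2$ |

**Detail.** A compact connected hypersurface of a sphere is *isoparametric* if its principal curvatures are constant. Münzner [17] showed that its parallel and focal manifolds are the level sets of one homogeneous polynomial of degree $1,2,3,4$ or $6$. Up to orthogonal maps and scalar multiples, the table lists all of these polynomials. This is the classification begun by Cartan and completed in [4, 6, 8, 16] and the work cited there. The Clifford quartics come from [11]. □

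**Example 2** (polar symmetries). *Call a symmetry polar if, for every regular $\mu$,*
$$N_A(x)\subset N_A(\mu)\quad\text{for all }x\in N_A(\mu).\tag{2.2}$$
*Orthogonal products of the following are polar: partitions into points; partitions into concentric spheres; the families of Example 1; and the orbit partitions of the connected isotropy groups of irreducible symmetric spaces of rank at least three.*

**Detail.** A submanifold is *isoparametric* if its normal bundle is flat and its shape operators along parallel normal fields have constant eigenvalues. Suppose it is compact and connected and lies on a sphere about $0$. Its parallel and focal manifolds then form a polar symmetry, which splits into a partition into points and irreducible factors (Terng [25]; see [20, Chapter 6]). Irreducible factors of codimension one are spheres, and those of codimension two are in Example 1. The others come from symmetric spaces (Thorbergsson [26]). The products just listed are exactly the symmetries obtained in this way. □

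**Example 3** (random correlations with two funds). *Take $C_0,\dots,C_m$ as in Example 1, and let $\theta$ be uniform on the unit sphere of $\mathbb R^{m+1}$. Given $\theta$, let $Z$ be centered normal with covariance $I+\frac12\sum\theta_iC_i$. Then two funds suffice at every $\mu$. They can be taken to be $\mu$ and $\sum_i\langle C_i\mu,\mu\rangle C_i\mu$ whenever these are independent.*

**Detail.** The law of $\langle x,Z\rangle$ depends only on $\rho(x)$ and $\sum\langle C_ix,x\rangle^2$, so Proposition 1 and Theorem 1 apply. A linear map preserving the law preserves $m_2$ and $m_4$, and hence $\rho$ and $F$. For infinitely many Clifford systems, no group of such maps is transitive on the regular leaves [11]. □

## 3 Conditions for Fund Separation

To obtain a converse, we first find vectors that every separating subspace must contain. The method is to perturb the mean-variance investor, in the spirit of moment expansions such as [23]. For $P\in\mathcal M$, define polynomials $S_i=S_i[P]$ by
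$$S_0=P,\qquad (i+1)S_{i+1}=-\tfrac12\sum_{a+b=i}\{S_a,S_b\}.\tag{3.1}$$

**Proposition 2** (unavoidable funds). *If $W$ separates at $\mu$, then $W$ contains $\nabla S_i[P](\mu)$ for every $P\in\mathcal M$ and $i\ge0$.*

**Proof.** Write $P(x)=E\psi(\langle x,Z\rangle)$, where $\psi$ is a polynomial with $\psi(0)=\psi'(0)=0$. Take a smooth compactly supported $\chi$ equal to $1$ near $0$. Put $\psi_T(t)=\psi(t)\chi(t/T)$ and $P_T(x)=E\psi_T(\langle x,Z\rangle)$.

Fix $T$. For small $|s|$, the function $\varphi(t)=t^2/2+s\psi_T(t)$ has $\frac12\le\varphi''\le\frac32$. Let $\Phi(x)=E\varphi(\langle x,Z\rangle)$. The unique minimizer $x=x(s)$ of $\Phi-\langle\mu,\cdot\rangle$ solves
$$x+s\nabla P_T(x)=\mu.\tag{3.2}$$
It is nonzero, so $c=\Phi(x(s))>0$. Define
$$\mathcal D(X)=\inf\big\{\lambda>0\ \big|\ E\varphi\big((X-EX)/\lambda\big)\le c\big\}.$$
This is the gauge of a convex set. It lies between two positive multiples of standard deviation because $t^2/4\le\varphi(t)\le t^2$. Hence it is a deviation measure.

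We have $\mathcal D(\langle y,Z\rangle)\le1$ exactly when $\Phi(y)\le c$. Every such $y\ne x(s)$ satisfies $\langle y,\mu\rangle<\langle x(s),\mu\rangle$, by the minimizing property of $x(s)$. The master funds for $\mathcal D$ are therefore the positive multiples of $x(s)$. Thus $x(s)\in W$ for all small $|s|$.

Now regard the solution of (3.2) as a smooth function of $(s,\mu)$, and set
$$S(s,\mu)=P_T(x)+\tfrac s2|\nabla P_T(x)|^2.$$
Differentiating (3.2) gives $dS=\langle\nabla P_T(x),d\mu\rangle-\frac12|\nabla P_T(x)|^2ds$. Hence
$$\partial_sS=-\tfrac12|\nabla_\mu S|^2,\qquad x=\mu-s\nabla_\mu S.\tag{3.3}$$
By the first equation, the Taylor coefficients of $S$ at $s=0$ obey (3.1) with $P_T$ in place of $P$. By the second, their gradients at our $\mu$ lie in $W$.

Each of these gradients is a polynomial in finitely many derivatives of $P_T$ at $\mu$. As $T\to\infty$, those derivatives converge to the derivatives of $P$ by dominated convergence. Since $W$ is closed, the claim follows. □

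Ross's investors have increasing utilities, which rules out the quadratic utility near which we have just worked. Analytic continuation overcomes this. Call $\mu$ *arbitrage-free* if $\langle x,\mu+Z\rangle$ is negative with positive probability for every $x\ne0$. All small $\mu$ have this property, by (1.1). Say that $W$ *separates for utilities* at $\mu$ if it contains the maximizer of $Eu(\langle x,\mu+Z\rangle)$ for every increasing, strictly concave, Lipschitz $u$ that has one.

**Proposition 3** (utility maximizers). *The conclusion of Proposition 2 also holds if $\mu$ is arbitrage-free and $W$ separates for utilities at $\mu$.*

**Proof.** Let
$$w(t)=\Big(\frac{\sin t}{t}\Big)^2+\Big(\frac{\sin(t-1)}{t-1}\Big)^2.$$
This function is positive and integrable. Its Fourier transform is supported in $[-2,2]$, so $|w^{(j)}|\le C2^j$. Take $u_0'(t)=\delta+\int_t^\infty w$ with $\delta>0$.

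By the absence of arbitrage, the expected negative part of $\langle x,\mu+Z\rangle$ is at least a positive multiple of $|x|$. For small $\delta$, the expected utility therefore tends to $-\infty$ as $|x|\to\infty$, and it has a maximizer $x_0$. Put
$$\lambda=Eu_0'(\langle x_0,\mu+Z\rangle),\quad \varphi_0(t)=-u_0(\langle x_0,\mu\rangle+t)/\lambda,\quad \Phi_0(x)=E\varphi_0(\langle x,Z\rangle).$$
Then $\nabla\Phi_0(x_0)=\mu$ and $E\varphi_0'(\langle x_0,Z\rangle)=-1$. Also $\varphi_0'\le-\delta/\lambda$ and $\varphi_0''>0$.

Let $\varphi=\varphi_0+a\psi_1+s\psi_2$, with $\psi_1,\psi_2$ smooth and compactly supported. For small $(a,s)$, the equation $E[Z\varphi'(\langle x,Z\rangle)]=\mu$ has a solution $x$ near $x_0$, depending smoothly on $(a,s)$. Define $u$ by
$$u'(\langle x,\mu\rangle+t)=1+E\varphi'(\langle x,Z\rangle)-\varphi'(t).$$
For small $(a,s)$ this derivative is bounded, positive and strictly decreasing. Moreover $E[(\mu+Z)u'(\langle x,\mu+Z\rangle)]=0$. So $x$ is optimal for $u$, and $x\in W$.

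Take for $\psi_1$ and $\psi_2$ truncations of $t^2/2-\varphi_0$ and of $\psi$, and remove the truncations as before. We find that $W$ contains all Taylor coefficients at $(0,0)$ of the local solution $x(a,s)$ of
$$(1-a)\nabla\Phi_0(x)+ax+s\nabla P(x)=\mu.\tag{3.4}$$

The function $\Phi_0$ is real analytic. Indeed, its derivatives of order $j\ge2$ are bounded by a constant times $2^jE|Z|^j$, which is at most $C_1^{j}j!$ by (1.1). For $s=0$ and $0\le a\le1$, equation (3.4) describes the unique minimizer of a coercive function with positive definite Hessian. The solution therefore continues analytically along this segment and stays in $W$. At $a=1$, the calculation (3.3) identifies the coefficient of $s^{i+1}$ as $-\nabla S_i[P](\mu)$. □

The recursion (3.1) produces brackets, whereas (MR) requires Laplacians. The next proposition bridges this gap. Its geometric counterpart is the theorem that foliations and submetries of spheres have basic mean curvature [2], [14, Proposition 17]; see also [1] on analytic transnormal maps. Here no global partition is given in advance, and we argue from polynomial identities alone.

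**Proposition 4** (from brackets to symmetry). *Let $A=\operatorname{cl}A$ contain $\rho$ and be closed under brackets. Then $A=A(\mathcal S)$ for a symmetry $\mathcal S$.*

**Proof.** If a polynomial is algebraic over $A$, differentiating a relation of least degree shows that it lies in $\operatorname{cl}A$. So $A$ is integrally closed. By (MR), it remains to prove that $\Delta f\in A$ for $f\in A$.

Fix a frame $f_1,\dots,f_k$ and one of its plaques $M$. Below, $x$ ranges over $M$, and "constant" means independent of $x$. We must show that the trace of $H=\nabla^2f(x)$ is constant.

*Step 1: normal lines.* Locally the matrix $(\{f_a,f_b\})$ is a function of $\pi=(f_1,\dots,f_k)$. Its inverse therefore defines a metric on the image for which $\pi$ is a Riemannian submersion. A geodesic that starts normal to a fiber stays normal to the fibers and projects to a geodesic [18].

Apply this to $y_t(x)=x+t\nabla f(x)$. The projected initial point $\pi(x)$ and velocity $(\{f,f_a\}(x))_a$ are constant. Hence
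$$g(y_t(x))\ \text{ is constant for every }g\in A,\tag{3.5}$$
$$\nabla f(x)\wedge\nabla f_1(y_t(x))\wedge\dots\wedge\nabla f_k(y_t(x))=0.\tag{3.6}$$
For any given points of $M$ these identities hold for small real $t$. Being polynomial in $t$, they hold for all complex $t$. We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^n$.

*Step 2: the tangential trace.* Take an orthonormal basis $e_1,\dots,e_{n-k}$ of $T_xM$, and put
$$d(t)=\det\big(\{f_a,f_b\}(y_t(x))\big),\qquad J_x(t)=\det\big(\langle(I+tH)e_i,(I+tH)e_j\rangle\big).$$
By (3.5), the polynomial $d$ does not depend on $x$. Also $d(0)\neq0$. We claim that every complex root of $J_x$ is a root of $d$.

Suppose $d(t)\ne0$, and write $y=y_t(x)$. The vectors $\nabla f_a(y)$ span a nondegenerate subspace of dimension $k$. Its orthogonal complement $T'$ is nondegenerate and has dimension $n-k$. Differentiating (3.5) along $M$ shows that $I+tH$ maps the complexification of $T_xM$ into $T'$.

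By (3.6), $\nabla f(x)=\sum c_a\nabla f_a(y)$. The coefficients solve
$$\sum\nolimits_ac_a\{f_a,f_b\}(y)=\frac d{dt}f_b(y_t(x)),$$
so they are constant by (3.5). The polynomial map $y\mapsto y-t\sum c_a\nabla f_a(y)$ is thus a left inverse of $y_t$ on $M$. Therefore $I+tH$ is injective on the complexified tangent space, and its image is all of $T'$. Since $T'$ is nondegenerate, $J_x(t)\ne0$. This proves the claim.

Only finitely many polynomials have degree at most $2(n-k)$, value $1$ at $0$, and all their roots among those of $d$. As $M$ is connected and $J_x$ depends continuously on $x$, the polynomial $J_x$ is constant. So is $J_x'(0)=2\sum_i\langle He_i,e_i\rangle$.

*Step 3: the normal trace.* We have
$$2\langle H\nabla f_a,\nabla f_b\rangle=\{f_a,\{f,f_b\}\}+\{f_b,\{f,f_a\}\}-\{f,\{f_a,f_b\}\}.$$
These quantities are constant, as is the Gram matrix of the $\nabla f_a$. The trace of $H$ over the normal space is therefore constant. Adding the two traces completes the proof. □

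**Theorem 2** (separation by at most three risky funds). *Assume (1.1), and let $k\le3$. The following are equivalent.*

(a) *$k$ funds suffice on a non-null set of $\mu$.*

(b) *$k$ funds suffice at every $\mu$.*

(c) *At each $\mu$ in some non-null set of arbitrage-free vectors, a subspace of dimension at most $k$ separates for utilities.*

(d) *$Z$ has a symmetry of codimension at most $k$.*

**Proof.** Theorem 1 shows that (d) implies the other statements. Assume (a) or (c), and let $\mathcal V$ be the set of all $S_i[P]$ with $P\in\mathcal M$. It contains $\mathcal M$. By Proposition 2 or 3, the gradients of any $k+1$ of its members are dependent on a non-null set, hence everywhere. Thus $\operatorname{rank}\mathcal V\le k$.

By Propositions 4 and 1, it is enough to show that $\operatorname{cl}\mathcal M$ or $\operatorname{cl}\mathcal V$ is closed under brackets.

Suppose first that $\operatorname{rank}\mathcal M=\operatorname{rank}\mathcal V$. Then $\{P,P\}=-2S_1[P]$ lies in $\operatorname{cl}\mathcal M$ for all $P\in\mathcal M$. Polarization and (2.1) finish the argument. This case does not use $k\le3$.

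If $\operatorname{rank}\mathcal M=1$, then $\rho$ is a frame and $\{\rho,\rho\}=4\rho$, so (2.1) applies again.

There remains $\operatorname{rank}\mathcal M=2$ and $\operatorname{rank}\mathcal V=3$. Choose $P=m_j$ such that $(\rho,P)$ is a frame for $\mathcal M$. Each $S_i=S_i[P]$ is homogeneous, so $\{\rho,S_i\}$ is a multiple of $S_i$. If $S_1\in\operatorname{cl}\mathcal M$, then (2.1) applies to $\mathcal M$. Otherwise $(\rho,S_0,S_1)$ is a frame for $\mathcal V$, and (3.1) gives
$$\{S_0,S_0\}=-2S_1,\qquad\{S_0,S_1\}=-2S_2,\qquad\{S_1,S_1\}=-6S_3-2\{S_0,S_2\}.$$
The brackets of $S_0$ with all three members of the frame thus lie in $\operatorname{cl}\mathcal V$. Since $S_2$ is locally a function of the frame, the chain rule gives $\{S_0,S_2\}\in\operatorname{cl}\mathcal V$. The third identity now gives $\{S_1,S_1\}\in\operatorname{cl}\mathcal V$, and (2.1) applies to $\mathcal V$. □

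To pass from symmetries to explicit lists, we need two facts familiar from foliation theory. They follow quickly from what has been proved.

**Proposition 5** (identifying the symmetry). *Every polar symmetry is one of those in Example 2. Every symmetry of codimension two is, up to an orthogonal map, one of those in Example 1.*

**Proof.** Let $L$ be a regular leaf of a polar symmetry, with $x\in L$ and $f\in A$. By (2.2), $H=\nabla^2f(x)$ preserves $N_A(x)$. Being symmetric, it also preserves $T_xL$. The normal fields $\nabla f$ are therefore parallel, and they span the normal bundle. Also
$$J_x(t)=\det(I+tH|_{T_xL})^2$$
is constant along $L$, by Step 2 above. Hence $L$ is isoparametric.

By (3.5), its parallel manifolds lie in leaves, and those near $L$ have full dimension in them. Our symmetry and the one generated by $L$ thus have the same normal spaces on an open set. They coincide.

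In codimension two, let $\mu$ be regular and write $N_A(\mu)=\operatorname{span}\{\mu,v\}$. For small $t$, the space $N_A(\mu+tv)$ contains $\mu+tv$, and it contains $v$ by (3.6). So it equals $N_A(\mu)$. By homogeneity, (2.2) holds on an open part of this plane, and then on all of it. The symmetry is polar, and its regular leaves are isoparametric hypersurfaces of spheres. □

**Theorem 3** (the distributions with three-fund separation). *Assume (1.1) and $n\ge3$. Two risky funds suffice on a non-null set of prices if and only if, after an orthogonal change of coordinates, there is a polynomial $F$ in the table of Example 1 such that*
$$\text{given }|Z|\text{ and }F(Z),\text{ the vector }Z\text{ is uniform on the corresponding level set.}$$
*Two risky funds then suffice at every $\mu$. Whenever $\mu$ and $\nabla F(\mu)$ are independent, every master fund is a combination of them. The same characterization holds for separation for utilities at arbitrage-free prices.*

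**Proof.** Combine Theorems 1 and 2 with Proposition 5. In codimension one all the $m_j$ are radial, so by Proposition 1 any $F$ will do. □

For a law with a density, the condition says that the density is a function of $|z|$ and $F(z)$. Degree one is the geometry behind the three-fund theorems of Simaan [24] and Framstad [12]. Degree two gives two spherical blocks with arbitrarily dependent radii. If $n$ is odd and different from $5$, these are the only possibilities. We have not seen the families of degrees three, four and six in the separation literature.

## 4 Applications to Factor Models and Market Pricing

The predictive model contemplated in [21, (5.4)] explains excess returns by the excess returns of master funds. We take its exact form to be the one in which the error cannot be predicted from the factors.

**Definition 3** (exact factors). *Linearly independent portfolios $x^1,\dots,x^k$, with excess gains $Y_j=\langle x^j,\mu+Z\rangle$, are exact factors at $\mu$ if there are constant vectors $\beta_j$ such that*
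$$E[\,\mu+Z\mid Y_1,\dots,Y_k\,]=\beta_1Y_1+\dots+\beta_kY_k.\tag{4.1}$$

Let $W$ be their span and $Z_W$ the orthogonal projection of $Z$ onto it. Comparing covariances and means shows that (4.1) is equivalent to $\mu\in W$ together with $E[Z\mid Z_W]=Z_W$. The latter condition is in turn equivalent to
$$\nabla m_j(x)\in W\quad\text{for all }x\in W\text{ and all }j.\tag{4.2}$$
Indeed, (4.2) says that for each $v\perp W$ the signed measure $E[\langle v,Z\rangle;\,Z_W\in\cdot\,]$ has vanishing moments. That measure has an exponential moment, so this happens exactly when it is zero.

**Theorem 4** (master funds as factors). *Assume (1.1), and let $k$ be arbitrary.*

(a) *If $k$ exact factors exist on a non-null set of $\mu$, then $Z$ has a symmetry of codimension at most $k$. The factors may depend on $\mu$.*

(b) *If $k$ master funds are exact factors on a non-null set of $\mu$, then $Z$ has one of the polar symmetries of Example 2, with codimension $k$.*

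(c) *Conversely, if $Z$ has a polar symmetry of codimension $k$, then at each regular $\mu$ any $k$ independent master funds are exact factors. Each such symmetry is possessed by a law satisfying (1.1) that has $k$ independent master funds at almost every $\mu$.*

**Proof.** (a) Let $\mathcal T$ consist of the polynomials $f$ such that $\nabla f(W)\subset W$ for every subspace $W$ satisfying (4.2). It contains $\mathcal M$. At points of such a $W$, the Hessian of $f\in\mathcal T$ preserves $W$. Since
$$\nabla\{f,g\}=\nabla^2f\,\nabla g+\nabla^2g\,\nabla f,$$
the set $\mathcal T$ is closed under brackets.

If $W$ is spanned by exact factors at $\mu$, then $\mu\in W$, so $N_{\mathcal T}(\mu)\subset W$. Hence $\operatorname{rank}\mathcal T\le k$. Apply (2.1) and Propositions 4 and 1 to $A=\operatorname{cl}\mathcal T$.

(b) Keep this $A$, and discard the null set of $\mu$ that are not regular for $\mathcal T$. Then $N_A(\mu)\subset W$, while Theorem 1 puts all master funds in $N_A(\mu)$. Thus $W=N_A(\mu)$, and the rank is $k$.

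For $x\in W$ near $\mu$ we have $N_A(x)=N_{\mathcal T}(x)\subset W$. The inclusion $N_A(x)\subset W$ extends to all $x\in W$ because the gradients are polynomial. Consequently, for $g,f_1,\dots,f_k\in A$ and real $t_a$,
$$\nabla g\Big(\sum\nolimits_at_a\nabla f_a(\mu)\Big)\wedge\nabla f_1(\mu)\wedge\dots\wedge\nabla f_k(\mu)=0$$
on a non-null set of $\mu$, and so for all $\mu$. This is (2.2). Proposition 5 gives the list.

(c) By (2.2) and Proposition 1, the space $N_A(\mu)$ satisfies (4.2). It contains $\mu$ and all master funds. This proves the first assertion.

For the second, choose a frame $\rho,h_1,\dots,h_{k-1}$ of $A$ with $h_a\in\mathcal H_{l_a}$. Choose distinct integers $j_a\ge3$ with $j_a-l_a$ even and nonnegative. Distinct powers are linearly independent, so there are bounded compactly supported functions $w_a$ for which
$$\int_0^\infty t^{\,j+l_a+n-1}e^{-t^2/2}w_a(t)\,dt$$
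is nonzero at $j=j_a$ and zero at $j=0,1,2$ and at the other $j_b$.

Multiply the standard normal density by $1+\varepsilon\sum_aw_a(|z|)h_a(z)$, with $\varepsilon>0$ small. The resulting law satisfies (1.1), and its density is constant on leaves. By the Funk–Hecke formula, $m_{j_a}$ is a radial polynomial plus a nonzero multiple of $\rho^{(j_a-l_a)/2}h_a$. Hence $\operatorname{rank}\mathcal M=k$. The span of all master funds separates, so it contains $N_{\mathcal M}(\mu)$ by Proposition 2. □

We turn to aggregation. When investors use different deviation measures, the market portfolio is a sum of master funds. Sums of efficient portfolios need not be efficient, as Dybvig and Ross showed for utility maximizers [9].

Say that $x$ *prices the market* at $\mu$ if $\mu=E[Zg(X)]$ for some square-integrable function $g(X)$ of $X=\langle x,Z\rangle$. When $\langle x,\mu\rangle>0$, putting $Q=1+Eg(X)-g(X)$ gives the CAPM-like relation
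$$\mu=\beta\,\langle x,\mu\rangle,\qquad\beta=\frac{\operatorname{covar}(-Z,Q)}{\operatorname{covar}(-X,Q)}.$$
This has the form of [21, (4.8) and (4.10)], with $Q$ depending only on the return of $x$.

**Theorem 5** (pricing by the market portfolio). *Assume (1.1), and suppose that, on a non-null set of $\mu$, every finite sum of master funds prices the market. Then, for every $k$, statements (a), (b) and (d) of Theorem 2 are equivalent.*

**Proof.** Only the implication from (a) to (d) needs attention. Let $k_0=\operatorname{rank}\mathcal M$. Proposition 2 gives $k_0\le k$.

Polynomials are dense in $L^2$ of a law on the line with an exponential moment, and $E[ZX^{j-1}]=\nabla m_j(x)/j$. So if $x$ prices the market at $\mu$, the pair $(x,\mu)$ belongs to
$$\Gamma=\{(x,\mu)\mid\mu\in N_{\mathcal M}(x)\}.$$
By Hilbert's basis theorem, finitely many of the $\nabla m_j$ generate all the others over the polynomial ring. Thus $\Gamma$ is semialgebraic. Its fibers over $x$ have dimension at most $k_0$, so $\dim\Gamma\le n+k_0$. Its fiber over almost every $\mu$ therefore has dimension at most $k_0$.

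On a non-null set of $\mu$, that fiber contains the convex cone generated by the master funds. This cone has nonempty interior in its span. Hence $k_0$ funds suffice on a non-null set, and Proposition 2 gives $\operatorname{rank}\mathcal V=k_0$. The first case in the proof of Theorem 2 now applies. □

## 5 Examples Marking the Limits

Theorems 4 and 5 allow any number of funds because they assume more than separation. Some additional assumption is necessary.

**Example 4** (five funds with little symmetry). *For every $N\ge3$ there is a mixture of normal laws in dimension $n=6N$, satisfying (1.1), for which five funds suffice at every $\mu$ but every symmetry has codimension greater than $n/3$.*

**Detail.** Let $K$ be a skew-symmetric $2N\times2N$ matrix with eigenvalues $\pm i\kappa_j$, where $\kappa_1,\dots,\kappa_N\in(0,1)$ are distinct. The matrix
$$G=\begin{pmatrix}I&K\\K^\top&I\end{pmatrix}$$
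is positive definite, with eigenvalues $1\pm\kappa_j$. Split $G^{1/2}=(U\ \ V)$ into two blocks of $2N$ columns. Then $B=sU+tV$ satisfies $B^\top B=(s^2+t^2)I$. Put
$$H(s,t)=sH_1+tH_2=\begin{pmatrix}0&B^\top\\B&0\end{pmatrix},\qquad q_i(x)=\langle H_ix,x\rangle.$$
We have $H^3=(s^2+t^2)H$. Hence, for $s^2+t^2<1$,
$$(I+H)^{-1}=I+\frac{H^2-H}{1-s^2-t^2}.\tag{5.1}$$
Given a uniform angle $\theta$, let $Z$ be centered normal with covariance $\Sigma_\theta=I+\frac12H(\cos\theta,\sin\theta)$.

*The symmetries.* Here $m_4=3\rho^2+\frac38(q_1^2+q_2^2)$. Furthermore,
$$\Delta(q_1^2+q_2^2)=8\langle Tx,x\rangle,\qquad T=H_1^2+H_2^2=\operatorname{diag}(2I,G).$$
The algebra of any symmetry of $Z$ therefore contains $\langle Tx,x\rangle$. By taking brackets, it contains every $\langle T^jx,x\rangle$. Since $T$ has $2N+1$ distinct eigenvalues, its rank is at least $2N+1$.

*The funds.* Let $x$ be a master fund for $\mathcal D$, and let $X=\langle x,Z\rangle$. By [21, Proposition 1 and Theorem 4], some subgradient $Y$ of $\mathcal D$ at $X$ satisfies $E[ZY]=\lambda\mu$ with $\lambda>0$. Law invariance gives $E[X'Y]\le E[XY]$ whenever $X'$ has the law of $X$. That law is continuous, so the equality case of the rearrangement inequality yields $Y=g(X)$ with $g$ nondecreasing.

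Normal regression gives
$$E[Zg(X)\mid\theta]=\gamma(\theta)\Sigma_\theta x,\qquad\gamma(\theta)=\frac{E[Xg(X)\mid\theta]}{\langle\Sigma_\theta x,x\rangle}\ge0.$$
The number $\gamma(\theta)$ depends on $\theta$ only through $q_1(x)\cos\theta+q_2(x)\sin\theta$. Average over $\theta$, using reflection across the direction of $(q_1(x),q_2(x))$. It follows that $x$ is a positive multiple of $y=(I+H(s,t))^{-1}\mu$, where
$$s^2+t^2\le\tfrac14,\qquad s\,q_2(y)-t\,q_1(y)=0.$$

The last equation says that the operator $s\partial_t-t\partial_s$ annihilates $\langle\mu,(I+H)^{-1}\mu\rangle$ at this $(s,t)$. It also annihilates $s^2+t^2$. By (5.1),
$$(s\partial_t-t\partial_s)\langle\mu,(H^2-H)\mu\rangle=0.$$
This is a linear equation in $(s,t,s^2,st,t^2)$ whose coefficients depend only on $\mu$. It is nontrivial when $(q_1(\mu),q_2(\mu))\ne0$. In that case $(H^2-H)\mu$ is confined to a space of dimension at most four that does not depend on $\mathcal D$. Adding $\mu$ gives a separating space, by (5.1). The remaining $\mu$ are covered by the closedness noted after Definition 1. □

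**Example 5** (the role of the tails). *For every $n\ge3$ there is a standardized law with all moments finite for which two funds suffice at every $\mu$, although its only symmetry is the partition into points.*

**Detail.** We perturb a characteristic function inside cones, a device also used in [7]. Take a nonzero smooth $b$ with compact support in $(0,\infty)$. Take a smooth $\zeta$ that vanishes on $[0,0.9]$ and is nonconstant on $[0.9,1]$. Put
$$\zeta_a(x)=\zeta(x_a^2/|x|^2),\qquad\eta(x)=b(|x|)\sum\nolimits_{a=1}^n\zeta_a(x).$$
The inverse Fourier transform $h$ of $\eta$ is real and rapidly decreasing, and all its moments vanish. Let $w(t)=\max_{|z|=t}|h(z)|$, and take a density proportional to $w(|z|)+h(z)$. It has all moments, mean zero and scalar covariance. Rescaling makes the covariance $I$ and only changes $b$. The characteristic function is a radial function plus a positive multiple of $\eta$.

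For any deviation measure, the objective in (1.2) consequently has the form $f(x)=|x|\,d(\sum_a\zeta_a(x))$ for some function $d$. Put $f_a(x)=|x|\,d(\zeta_a(x))$. The cones $K_a=\{x_a^2\ge0.9|x|^2\}$ meet only at $0$. Let $O_a$ be the complement of the union of the other cones.

We have $f_a=f$ on $O_a$, and $f_a=d(0)|x|$ off $K_a$. So $f_a$ is locally convex away from $0$, and by continuity it is convex. It is also invariant under orthogonal maps fixing the coordinate vector $e_a$.

Given $\mu$, choose $a$ with $\mu\in O_a$. By averaging, $f_a$ has a minimizer $x$ over $\{\langle\cdot,\mu\rangle\ge1\}$ that lies in $\operatorname{span}\{\mu,e_a\}$. Either $x\in K_a$, or $f_a$ is a multiple of the norm near $x$ and $x$ is proportional to $\mu$. In both cases $x\in O_a$. Thus $x$ minimizes $f$ locally, hence globally, and two funds suffice.

Finally, suppose $Z$ has a symmetry with algebra $A$. Proposition 1, applied to the uniform law on each leaf, shows that the characteristic function of $Z$ is constant on leaves. So is $\eta$. On an open part of $K_a$ where $b$ and $\zeta'$ do not vanish, this makes $x_a$ constant on plaques. Hence every coordinate lies in $\operatorname{cl}A=A$, and the leaves are points. □

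Under (1.1), then, separation by $k$ risky funds on a non-null set of prices forces a symmetry of codimension at most $k$ when $k\le3$. By Example 4, the implication fails in high dimensions for every $k\ge5$. We have not settled $k=4$.
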